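\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\overline{\mathrm{Reg}}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{Conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof for Stochastic and Adversarial Semi-bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{zlw} that one
semi-bandit algorithm has $\mathcal O(\log T)$ regret in stochastic
environments and $\mathcal O(\sqrt T)$ regret in adversarial ones.
The algorithm and all three problem-dependent constants are unchanged, and
every action set and every admissible value of the algorithm's parameter is
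covered. The original proof has to show that an update cannot move the iterate
far. We avoid this step by charging the cost of a move to both of its
endpoints, which reduces the stability analysis to a single inequality in one
dimension. The argument also removes an additive term from the original
analysis.
\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit, a learner chooses one of a family of subsets of
$d$ arms in each of $T$ rounds, and then sees and pays the losses of the chosen
arms. Its regret against the best fixed subset can be kept to order $\log T$
when the losses are stochastic and to order $\sqrt T$ when they are adversarial.

\citet{zlw} showed that Follow-the-Regularized-Leader (\textsc{Ftrl}) attains
both rates at once, with a regularizer that adds to the Tsallis entropy of $x$
a multiple $\gamma\in(0,1]$ of the Shannon entropy of $1-x$.
The hard part of their proof is the bound on the \emph{stability} term.
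They pass to convex conjugates and compare the update with an unconstrained one
(their Lemma~4). They then show that the unconstrained update stays near the
current iterate once the learning rate is small (their Lemma~5).
The first $58/\gamma^2$ rounds are paid for separately, and a case analysis on
the size of each coordinate finishes the bound.

In this work we prove their main theorem without any of these steps.
Our contributions are as follows.
\begin{enumerate}
\item We bound the stability term by one scalar inequality, which follows from
Taylor's theorem and holds from the first round for every $\gamma$
(Lemma~\ref{lem:stab}). The whole proof, including the standard parts, is in
Section~\ref{sec:proof} and relies on no earlier result in online learning.
\item We obtain the stated regret bounds with explicit universal constants.
The original derivation carries an extra term $58m/\gamma^2$, where $m$ is the
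largest size of an action, and this term disappears (Section~\ref{sec:main}).
\end{enumerate}

Two observations are behind the proof. First, the quantity we are aiming for is
a sum $\sum_t H(x_t)/\sqrt t$ over \emph{all} iterates, for a certain function
$H$. It therefore does no harm if the bound for round $t$ involves $H(x_{t+1})$
as well as $H(x_t)$, and the two iterates need not be close.
This handles the bounded part of the loss estimator. Second, the remaining part
of the estimator is nonnegative. It costs something only when a coordinate
decreases, and in that direction the curvature of the Tsallis entropy grows.

\subsection{Related work}

\paragraph{Semi-bandits.}
The algorithm, the theorem and the form of the intermediate
bound~\eqref{eq:master} are due to \citet{zlw}.
With other regularizers and learning rates, \citet{ito} and \citet{tih}
obtained data-dependent and variance-dependent guarantees.
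\citet{chenhonda} treat matroids by Follow-the-Perturbed-Leader.
\citet{hu} use the hybrid regularizer with $\gamma=1$, for nonnegative losses
and actions padded to equal size, and prove a monotone majorant of its
empirical regret. These works have different goals and concern different or
modified algorithms.

\paragraph{Best-of-both-worlds.}
The study of algorithms that suit both kinds of bandit environment began with
\citet{bs}. The self-bounding argument that turns an \textsc{Ftrl} bound into a
logarithmic one comes from \citet{weiluo} and \citet{zs}.
We use it as \citet{zlw} do. Our penalty bound and our estimates of the three
constants are also condensed versions of theirs.

\paragraph{Simplified analyses.}
The closest work in aim is that of \citet{leeorabona}, who analyze Tsallis-INF
for multi-armed bandits without conjugates. Like them, we start from the
standard primal \textsc{Ftrl} inequality and apply Taylor's theorem to the
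Bregman divergence (see \citealp{orabona}).
Their proof still introduces an unconstrained update, and keeps it near the
current iterate through a closed formula and a condition on the learning rate.
It treats the best arm by a common shift of the losses, which uses the fact
that the coordinates have a fixed sum. The factor $\sqrt x(1-x)^2$ produced by
that shift also appears below, but we need neither the shift nor the auxiliary
update. The only part of our proof that we believe to be new is
Lemma~\ref{lem:stab}, together with the way it is summed over rounds.

\section{Problem Setting and Algorithm}\label{sec:setting}

Fix an action set $\X\subset\{0,1\}^d$ with at least two elements, and let
$m=\max_{x\in\X}\|x\|_1$. In round $t$ the learner picks $X_t\in\X$ and the
environment simultaneously picks $\ell_t\in[-1,1]^d$. Both may randomize and
use the past. The learner pays $\scalar{X_t}{\ell_t}$ and sees $\ell_{ti}$ for
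those $i$ with $X_{ti}=1$. The pseudo-regret is
\[
\Reg_T=\E\sum_{t=1}^T\scalar{X_t-x^*}{\ell_t},
\qquad\text{where}\quad
x^*\in\argmin_{x\in\X}\E\sum_{t=1}^T\scalar{x}{\ell_t}.
\]

Write $\E_t$ for expectation given the learner's actions and observations
before round $t$. The \emph{adversarial} case has no further assumption.
In the \emph{stochastic} case there are constants $\Delta_x>0$ such that
\begin{equation}\label{eq:gap}
\E_t\scalar{x-x^*}{\ell_t}\ge\Delta_x
\qquad\text{for all $t$ and all }x\in\X\setminus\{x^*\}.
\end{equation}
The losses need not be independent or identically distributed.
\citet{zlw} write this condition with $\E$ in place of $\E_t$, which is the
same thing when $\ell_t$ is independent of the past. For dependent losses the
conditional reading is the one that their self-bounding step needs.
Appendix~\ref{app:gap} shows that the unconditional condition is not enough
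for the theorem to hold.

\paragraph{Notations.}
Let $\Delta_{\min}=\min_{x\ne x^*}\Delta_x$, and let $\Delta(\X)$ be the set of
probability distributions on $\X$. For weights $\alpha\in[0,\infty)^{\X}$ put
$\overline\alpha=\sum_{x\in\X}\alpha_xx$. We use the convention $0\log0=0$.

\subsection{The algorithm}

The algorithm of \citet{zlw} takes a parameter $\gamma\in(0,1]$ and a sampling
rule $P$, which assigns to each $x\in\conv(\X)$ a distribution
$P(x)\in\Delta(\X)$ with mean $x$. Its regularizer is
\[
\Psi(x)=\sum_{i=1}^d\psi(x_i),\qquad
\psi(u)=-\sqrt u+\gamma(1-u)\log(1-u).
\]
In round $t$, with $\hat L_{t-1}=\sum_{s<t}\hat\ell_s$, it sets
\begin{equation}\label{eq:alg}
x_t=\argmin_{x\in\conv(\X)}\ \scalar{x}{\hat L_{t-1}}+\sqrt t\,\Psi(x),
\qquad X_t\sim P(x_t),\qquad
\hat\ell_{ti}=\frac{(\ell_{ti}+1)X_{ti}}{x_{ti}}-1 .
\end{equation}

An arm that lies in all actions or in none affects neither the play, nor the
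regret, nor the three constants defined below, so we delete such arms.
The average of the actions then lies in $(0,1)^d$.
Since $\psi'(0+)=-\infty$ and $\psi'(1-)=+\infty$, a small step toward this
average improves on any point with a coordinate in $\{0,1\}$.
Hence $x_t\in(0,1)^d$. Given the past and $\ell_t$, the action $X_t$ has law
$P(x_t)$, and so $\hat\ell_t$ has mean $\ell_t$.

\section{Main Result}\label{sec:main}

As in \citet{zlw}, define
\[
f(x)=\sum_{i:x_i^*=0}\sqrt{x_i},\qquad
g(x)=\sum_{i:x_i^*=1}\bigl(\gamma^{-1}-\gamma\log(1-x_i)\bigr)(1-x_i),\qquad
r(\alpha)=\sum_{x\ne x^*}\alpha_x\Delta_x,
\]
and
\begin{gather*}
C_{sto}=\sup_{\alpha\in[0,\infty)^{\X}}\bigl(f(\overline\alpha)-r(\alpha)\bigr),
\qquad
C_{add}=\sum_{t=1}^\infty\max_{\alpha\in\Delta(\X)}
\Bigl(\frac{100}{\sqrt t}\,g(\overline\alpha)-r(\alpha)\Bigr),\\
C_{adv}=\max_{x\in\conv(\X)}\bigl(f(x)+g(x)\bigr).
\end{gather*}
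The following is their Theorem~1, with every $\mathcal O(\cdot)$ made explicit.

\begin{theorem}\label{th:main}
For every $\gamma\in(0,1]$ and $T\ge1$, algorithm~\eqref{eq:alg} satisfies
\begin{align*}
\Reg_T&\le10^4\,C_{sto}(1+\log T)+C_{add}&&\text{in the stochastic case,}\\
\Reg_T&\le56\,C_{adv}\sqrt T&&\text{in the adversarial case.}
\end{align*}
Furthermore,
\[
C_{sto}\le\frac{md}{4\Delta_{\min}},\qquad
C_{add}\le\frac{2\cdot10^4\,m^2}{\gamma^2\Delta_{\min}},\qquad
C_{adv}\le\frac{2\sqrt{md}}{\gamma}.
\]
\end{theorem}

The adversarial inequality derived in the original proof is
$\Reg_T\le50\,C_{adv}\sqrt T+58m/\gamma^2$, and its second term can dominate
the first. For example, take $\gamma=1$ and let $\X$ consist of all subsets of
size $d-1$. Then $(1-x_i)_i$ is a probability vector for each $x\in\conv(\X)$,
so $C_{adv}\le2+\log d$. Theorem~\ref{th:main} gives
$\mathcal O(\sqrt T\log d)$ at every horizon, whereas the extra term has
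order $d$.

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Write $H(x)=f(x)+g(x)=\sum_ih_i(x_i)$, where
\[
h_i(u)=\begin{cases}
\sqrt u&\text{if }x_i^*=0,\\
\bigl(\gamma^{-1}-\gamma\log(1-u)\bigr)(1-u)&\text{if }x_i^*=1.
\end{cases}
\]
Each $h_i$ is monotone on $[0,1]$, since in the second case
$h_i'(u)=\gamma-\gamma^{-1}+\gamma\log(1-u)\le0$.
Also $H(x^*)=0$, and in both cases
\begin{equation}\label{eq:h}
h_i(u)\ge\min\{\sqrt u,\ (1-u)/\gamma\}.
\end{equation}

Let $D(y,x)=\psi(y)-\psi(x)-\psi'(x)(y-x)$. Round $T+1$ plays no role in the
regret, so for the analysis we \emph{redefine} $x_{T+1}=x^*$.
We begin with the usual split into a penalty term and a stability term.

\begin{lemma}\label{lem:split}
We have
$\sum_{t=1}^T\scalar{x_t-x^*}{\hat\ell_t}
\le\sum_{t=1}^T(\mathrm{pen}_t+\mathrm{stab}_t)$, where
\begin{align*}
\mathrm{pen}_t&=(\sqrt t-\sqrt{t-1})\bigl(\Psi(x^*)-\Psi(x_t)\bigr),\\
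\mathrm{stab}_t&=\sum_i\Bigl(\hat\ell_{ti}(x_{ti}-x_{t+1,i})
-\sqrt t\,D(x_{t+1,i},x_{ti})\Bigr).
\end{align*}
\end{lemma}

\begin{proof}
Let $V_t=\scalar{x_t-x^*}{\hat L_{t-1}}+\sqrt{t-1}\,(\Psi(x_t)-\Psi(x^*))$,
so that $V_1=V_{T+1}=0$. Expanding the definitions gives
\[
V_{t+1}-V_t+\mathrm{pen}_t+\mathrm{stab}_t
=\scalar{x_t-x^*}{\hat\ell_t}
+\scalar{x_{t+1}-x_t}{\hat L_{t-1}+\sqrt t\,\nabla\Psi(x_t)}.
\]
The last term is nonnegative by first-order optimality of $x_t$, because
$x_{t+1}\in\conv(\X)$. Now sum over $t$.
\end{proof}

The next two lemmas bound these terms one coordinate at a time.

\begin{lemma}\label{lem:pen}
We have $\mathrm{pen}_t\le2H(x_t)/\sqrt t$.
\end{lemma}

\begin{proof}
Note that $\psi(x_i^*)-\psi(u)=\sqrt u-x_i^*-\gamma(1-u)\log(1-u)$.
If $x_i^*=1$, this is at most $h_i(u)$.
If $x_i^*=0$, it is at most $\sqrt u+u\le2h_i(u)$.
Sum over $i$ and use $0\le\sqrt t-\sqrt{t-1}\le1/\sqrt t$.
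\end{proof}

\begin{lemma}\label{lem:stab}
Let $x\in(0,1)$, $y\in[0,1]$, $X\in\{0,1\}$ and $\ell\in[-1,1]$, and put
$\hat\ell=(\ell+1)X/x-1$. Then for all $i$ and $t$,
\[
\hat\ell\,(x-y)-\sqrt t\,D(y,x)
\le\frac1{\sqrt t}\Bigl(4h_i(x)+4h_i(y)+16\,\frac Xx\,h_i(x)\Bigr).
\]
\end{lemma}

\begin{proof}
We may assume $y\ne x$. The function $\psi$ is continuous on $[0,1]$ and smooth
inside, with $\psi''(u)=\frac1{4u^{3/2}}+\frac\gamma{1-u}$.
By Taylor's theorem there is a $\xi$ strictly between $x$ and $y$ with
\[
D(y,x)=\frac{(x-y)^2}{2v},\qquad
v=\frac1{\psi''(\xi)}\le\min\{4\xi^{3/2},\ (1-\xi)/\gamma\}.
\]
The estimator satisfies $-1\le\hat\ell\le1+2X(1-x)/x$. Therefore
$\hat\ell\,(x-y)\le(1+z)|x-y|$, where $z=\mathbb I\{y<x\}\cdot2X(1-x)/x$.
Completing the square gives
\[
\hat\ell\,(x-y)-\sqrt t\,D(y,x)
\le(1+z)|x-y|-\frac{\sqrt t\,(x-y)^2}{2v}
\le\frac{v(1+z)^2}{2\sqrt t}\le\frac{v+vz^2}{\sqrt t}.
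\]
By \eqref{eq:h} and the monotonicity of $h_i$, we have
$v\le4h_i(\xi)\le4h_i(x)+4h_i(y)$.
If $z\ne0$, then $\xi<x$ and so $v\le4x^{3/2}$. Using \eqref{eq:h} again,
\[
vz^2\le4x^{3/2}z^2\le16\,\frac Xx\,\sqrt x\,(1-x)^2\le16\,\frac Xx\,h_i(x).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Insert Lemmas~\ref{lem:pen} and~\ref{lem:stab} into Lemma~\ref{lem:split} and
take expectations. The left side becomes $\Reg_T$ by unbiasedness.
On the right side we use $\E_t[X_{ti}/x_{ti}]=1$, and obtain
\begin{equation}\label{eq:master}
\Reg_T\le\E\sum_{t=1}^T\frac{22H(x_t)+4H(x_{t+1})}{\sqrt t}
\le28\,\E\sum_{t=1}^T\frac{H(x_t)}{\sqrt t}.
\end{equation}
The second step shifts the index, using $H(x_{T+1})=0$,
$1/\sqrt t\le\sqrt2/\sqrt{t+1}$ and $4\sqrt2\le6$.
The adversarial bound follows from $H(x_t)\le C_{adv}$ and
$\sum_{t\le T}1/\sqrt t\le2\sqrt T$.

In the stochastic case let $\alpha_t=P(x_t)$. Then $\overline\alpha_t=x_t$, and
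\eqref{eq:gap} gives $\E\sum_{t\le T}r(\alpha_t)\le\Reg_T$. We also have
\[
\frac{100}{\sqrt t}f(x_t)-r(\alpha_t)\le\frac{10^4\,C_{sto}}t,
\qquad
\sum_{t=1}^T\Bigl(\frac{100}{\sqrt t}g(x_t)-r(\alpha_t)\Bigr)\le C_{add}.
\]
The first inequality is the definition of $C_{sto}$ applied to
$10^{-4}t\,\alpha_t$ and multiplied by $10^4/t$.
The second holds because every term of the series $C_{add}$ is nonnegative, as
the point mass at $x^*$ shows. Substituting both into \eqref{eq:master},
\[
\Reg_T\le0.28\,\bigl(2\,\Reg_T+10^4\,C_{sto}(1+\log T)+C_{add}\bigr).
\]
Rearranging gives the stochastic bound, since $0.28/0.44\le1$.

It remains to estimate the constants. For $\alpha\in[0,\infty)^{\X}$ let
$A=\sum_{x\ne x^*}\alpha_x$. Then $r(\alpha)\ge\Delta_{\min}A$ and
$\sum_{i:x_i^*=0}\overline\alpha_i\le mA$.
Cauchy--Schwarz gives $f(\overline\alpha)\le\sqrt{mdA}$, so
\[
C_{sto}\le\max_{A\ge0}\bigl(\sqrt{mdA}-\Delta_{\min}A\bigr)
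=\frac{md}{4\Delta_{\min}}.
\]
If $\alpha\in\Delta(\X)$, then $A\le1$, and $\overline\alpha_i\ge1-A$ whenever
$x_i^*=1$. By the monotonicity of $h_i$,
\[
g(\overline\alpha)\le\frac m\gamma\,A\log\frac eA\le\frac m\gamma .
\]
Hence $C_{adv}\le\sqrt{md}+m/\gamma\le2\sqrt{md}/\gamma$.
Finally, for $a>0$ the concave function $aA\log(e/A)-\Delta_{\min}A$ has
maximum $ae^{-\Delta_{\min}/a}$, attained at $A=e^{-\Delta_{\min}/a}$.
Taking $a=K/\sqrt t$ with $K=100m/\gamma$,
\[
C_{add}\le\sum_{t=1}^\infty\frac K{\sqrt t}\,e^{-\Delta_{\min}\sqrt t/K}
\le\int_0^\infty\frac K{\sqrt t}\,e^{-\Delta_{\min}\sqrt t/K}\,dt
=\frac{2K^2}{\Delta_{\min}}.\qedhere
\]
\end{proof}

\section{Conclusions}

The best-of-both-worlds theorem for semi-bandits needs no control on the
distance between consecutive iterates. It is enough to let the next iterate
appear in the bound for the current round.

The analyses of \citet{zlw} and \citet{leeorabona} in effect maximize the
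stability term over the next iterate $y$, and bound the result in terms of $x$
alone. For the hybrid regularizer that route cannot work uniformly in $t$ and
$\gamma$, because Lemma~\ref{lem:stab} is false without the term $h_i(y)$,
whatever its constants. To see this, take $t=X=\ell=x_i^*=1$, $y=0$ and
$x=1-\gamma^2$. As $\gamma\to0$, the left side tends to $1/2$ while
$h_i(x)\to0$. It would be interesting to know whether keeping the next iterate
can also replace the initial phases and extra log-barriers that other analyses
use to keep iterates close.

\appendix

\section{Omitted Details for Section~\ref{sec:setting}}\label{app:gap}

This appendix explains why the conditioning in \eqref{eq:gap} loses nothing.
It is not used in the proof of Theorem~\ref{th:main}.

\paragraph{Every case of the original proof is covered.}
\citet{zlw} use their stochastic assumption only through the inequality
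$\Reg_T\ge\sum_{t\le T}r(P(\E x_t))$. Our proof also works with this
inequality in place of \eqref{eq:gap}. Since $H$ is concave, we may replace
$x_t$ by $\E x_t$ in \eqref{eq:master} and continue with $\alpha_t=P(\E x_t)$.

\paragraph{Unconditional gaps are not enough.}
Let $\X=\{0,1\}$ and $\gamma=1$, so that $C_{adv}=1$ for either value of $x^*$.
Take $T$ large enough that $\varepsilon=224/\sqrt T\le1/2$.
Let $\mathbb P_\pm$ be the law of the game under i.i.d.\ losses in $\{-1,1\}$
with mean $\pm\varepsilon$, and let $N=\sum_{t\le T}X_t$.
The adversarial bound gives
$\varepsilon\,\E_-[T-N]\le56\sqrt T=\varepsilon T/4$, so
$\mathbb P_-(N\ge T/2)\ge1/2$ by Markov's inequality. Moreover,
\[
\E_+\Bigl[\Bigl(\frac{d\mathbb P_-}{d\mathbb P_+}\Bigr)^2\Bigr]
=\Bigl(1+\frac{4\varepsilon^2}{1-\varepsilon^2}\Bigr)^T=\mathcal O(1).
\]
By Cauchy--Schwarz, $\mathbb P_+(N\ge T/2)=\Omega(1)$, so the regret under
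$\mathbb P_+$ is $\varepsilon\,\E_+N=\Omega(\sqrt T)$.

Now let the environment toss one hidden fair coin, and accordingly either draw
its losses as under $\mathbb P_+$ or set $\ell_t=1$ for all $t$.
Then $\E\ell_t\ge1/2$ in every round, so the unconditional gap condition holds
with $x^*=0$ and $\Delta_1=1/2$. This gives $C_{sto}=1/2$ and $C_{add}=0$, yet
the regret is $\Omega(\sqrt T)$.

\end{document}
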